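# On revising finite probabilistic belief bases: a uniqueness theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The postulates for partial meet revision do not say which beliefs should be given up. We show that in probability logic three further postulates settle this choice completely. Bases are finite sets of lower probability bounds, inputs are consistent finite sets of such bounds, and the language has infinitely many variables. Exactly one operator satisfies the five postulates of Booth and Richter together with AGM superexpansion, replacement of formulas which the input makes equivalent, and invariance under splitting a belief into cases on a fresh variable. It lowers degrees proportionally, in a lexicographic fashion. If the last postulate is exchanged for a locality postulate, the operators correspond one-to-one to maximal chains of discounting functions. All of them are continuous in the degrees of the input. In classical, Łukasiewicz and necessity logic, on the other hand, the five postulates together with superexpansion and replacement are already unsatisfiable.

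## 1 INTRODUCTION

When new information contradicts a body of beliefs, consistency can usually be restored in many ways. The theory of Alchourrón, Gärdenfors and Makinson (AGM) [1], and Hansson's version of it for belief bases [11], hand the decision to a *selection function*, which has to be supplied from outside the logic. For all-or-nothing beliefs this is unavoidable. An agent who believes $x$ and $y$, and learns that one of them is false, has no logical ground for preferring either.

Booth and Richter [4] extended partial meet revision to *fuzzy* bases, whose formulas carry degrees, within Gerla's abstract fuzzy logic [10]. They characterised it by five postulates, which are the same whether the degrees are truth-values, necessities or probabilities. They asked what more can be said in particular logics, whether some postulates suit one logic and not another, how revisions by related inputs are connected, and when revision is robust under small changes of the input degree. They also recalled Hansson's problem [12] of how confidence in a belief relates to its resistance to change.

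We show that in probability logic the selection function can be *derived*. We allow an input to consist of finitely many graded formulas, since graded formulas cannot in general be conjoined into one. We add the seventh AGM postulate, and two postulates saying that certain rewritings of the base do not affect the conclusions. One operator survives (Theorem 1). We then describe all the operators which remain when one of the rewriting postulates is exchanged for locality (Theorem 2). Under these postulates, this lists the possible ways in which resistance can depend on confidence. Neither theorem assumes continuity, a preference ordering, or that a single remainder is selected. Robustness and the eighth AGM postulate come out as consequences. Finally, the postulates common to the two theorems cannot be met in classical, Łukasiewicz or necessity logic (Theorem 3).

Earlier work on changing probabilistic bases offers particular operators or families of them. It includes revision of probabilistic logic programs [28], imaging [23], liftable contraction [7], and weakening a theory according to its degree of inconsistency [9]. We know of no earlier postulates which determine a partial meet operator on all finite probabilistic bases. Our aim resembles that of the axiomatic derivations of entropy methods [22, 24, 26], but those select probability functions and do not decide how much of a contradicted base to keep. Language independence in classical belief change is studied in [16].

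Several of our tools come from the theory of fair division. Geometrically, our operator is a lexicographic maximin rule [13, 17, 25] applied to proportions of claims [6], and it is computed by progressive filling [3]. That such rules ignore duplicated agents is known [2]. The proofs borrow symmetrisation from Nash [18], replication from Kalai [15], the splitting of claims from O'Neill [20] and the passage to subgroups from Young [27]. Those theories postulate that outcomes depend only on the numerical data of a problem. Here this has to be proved from logical postulates, as does the availability of enough feasible sets.

The paper is organised as follows. Sect. 2 sets up the logic and examines what inputs can express. Sect. 3 constructs the operators and gives examples. Sect. 4 contains the postulates and the two characterisations. Sect. 5 treats the other logics, and Sect. 6 concludes.

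## 2 PROBABILITY LOGIC

Let $L$ be the propositional language over a countably infinite set of variables. A *base* is a function $u:L\to[0,1]$ which is non-zero on only finitely many formulas, its *support*. We read $u(\theta)=c$ as "the probability of $\theta$ is at least $c$". The base giving $c$ to $\theta$ and $0$ to everything else is $(\theta/c)$. The symbols $\sqsubseteq,\sqcup,\sqcap$ denote pointwise order, maximum and minimum. A variable *occurs in* $u$ if it occurs in the support.

A *model* of $u$ is a probability function $p$ on $L$ with $u\sqsubseteq p$, and $u$ is *consistent* if it has a model. Every joint distribution of finitely many variables extends to a probability function on $L$. The function $D(u)$ is the pointwise infimum of the models of $u$, and is constantly $1$ if there are none. Thus $D(u)\sqsubseteq D(v)$ iff every model of $v$ is a model of $u$. We write $u\equiv v$ for $D(u)=D(v)$.

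An *input* is a consistent base. For a base $u$, consistent or not, and an input $e$, put
$$K(u,e)=\{v\sqsubseteq u\mid v\sqcup e\text{ is consistent}\}.$$
Its maximal elements are the *remainders*, and they form the set $u\perp e$. Since $u\sqcap p\in K(u,e)$ for each model $p$ of $e$, we have:
$$\text{if } v\in u\perp e \text{ and } p \text{ is a model of } v\sqcup e, \text{ then } u\sqcap p=v. \tag{1}$$

Suppose the variable $x$ occurs neither in $v$ nor in $\theta$, and $b+c\le 1$. Then, after restricting models to the formulas without $x$,
$$v\sqcup(\theta/b+c)\ \text{ and }\ v\sqcup(\theta\wedge x/b)\sqcup(\theta\wedge\neg x/c)\ \text{ have the same models.} \tag{2}$$
One direction is additivity. For the other, make $x$ independent of everything else, with probability $b/(b+c)$. The case $b=c=0$ is trivial.

We shall often use vectors indexed by a finite set $I$. We write $|v|$ for the sum of the coordinates of $v$, $[0,c]$ for $\{v\mid 0\le v\le c\}$, and $\mathbf 1_i$ for the $i$th unit vector. For a tuple $\vec\theta=(\theta_i)_{i\in I}$, possibly with repetitions, $(\vec\theta/v)$ abbreviates $\bigsqcup_i(\theta_i/v_i)$. If $\vec\theta$ lists the support of $u=(\vec\theta/c)$ without repetition, we regard $K(u,e)$ as a subset of $[0,c]$.

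**Proposition 1** *Fix tuples $\vec\theta$ and $\vec\phi$. The consistency of $(\vec\theta/v)\sqcup(\vec\phi/a)$ is equivalent to a finite system of inequalities $\alpha\cdot v+\beta\cdot a\le\delta$ with $\alpha,\beta\ge0$. In particular $K(u,e)$ is non-empty, compact, convex and closed downwards in $[0,c]$.*

*Proof.* Consistency means that $(v,a)$ lies below a convex combination of the finitely many truth-value patterns of $(\vec\theta,\vec\phi)$. The real vectors with this property form a polyhedron. It is closed downwards, so its defining inequalities have non-negative coefficients. □

### 2.1 WHAT INPUTS CAN EXPRESS

**Definition 1** *A set $Q\subseteq[0,1]^I$ is* definable *iff, for some tuple $\vec\theta$ and input $e$, it equals*
$$Q(\vec\theta,e)=\{v\in[0,1]^I\mid(\vec\theta/v)\sqcup e\text{ is consistent}\}.$$
*An input* expresses *$Q$ in a tuple $\vec x$ of distinct variables iff the joint distributions $p$ of $\vec x$ which extend to models of that input are exactly those with $(p(x_i))_{i\in I}\in Q$.*

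An input $e$ which expresses $Q$ says nothing about correlations among the $x_i$. For each $v\in Q$ it has a model with $p(x_i)=v_i$ for all $i$, so
$$D((\vec x/v)\sqcup e)(x_i)=v_i. \tag{3}$$
For a surjection $\pi:J\to I$ we put $Q^\pi=\{w\in[0,1]^J\mid w\le v\circ\pi\text{ for some }v\in Q\}$.

**Proposition 2** *(i) Every definable set can be expressed in any tuple $\vec x$ of distinct variables, by an input whose other variables avoid any given finite set.*

*(ii) If $e,e'$ express definable sets $Q,Q'$ in $\vec x$ and share no other variable, then $e\sqcup e'$ expresses $Q\cap Q'$.*

*(iii) The definable sets are closed under intersection, Cartesian product and $Q\mapsto Q^\pi$. They include all boxes $[0,b]$, and all sets $\{v\in[0,1]^I\mid\sum_i m_iv_i\le t\}$ with positive integers $m_i$ and real $t\ge0$.*

*Proof.* (i) Let $Q=Q(\vec\theta,e)$. Rename the variables of $\vec\theta$ and $e$ so that they are fresh, and take further fresh variables $y_i$. Let $\mu_i$ say that at least two of $\theta_i,\neg x_i,y_i$ hold, and let $\nu_i$ say that at least two of $\theta_i,\neg x_i,\neg y_i$ hold. A truth table shows that
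$$p(\mu_i)+p(\nu_i)=1+p(\theta_i)-p(x_i)$$
for every $p$. Add all the $(\mu_i/\tfrac12)$ and $(\nu_i/\tfrac12)$ to $e$. Any model of the result has $p(x_i)\le p(\theta_i)$ for all $i$, and so $(p(x_i))_i\in Q$.

Conversely, take a distribution of $\vec x$ whose vector of marginals $v$ lies in $Q$. Form its product with a model of $(\vec\theta/v)\sqcup e$ and with fair coins $y_i$. Then $p(\mu_i)=p(\nu_i)\ge\frac12$.

(ii) Extensions to models of $e$ and of $e'$ can be combined by making them conditionally independent given $\vec x$.

(iii) Intersections are covered by (i) and (ii). Products are obtained by using disjoint variables, and $Q(\vec\theta,e)^\pi=Q(\vec\theta\circ\pi,e)$. The input $\bigsqcup_i(\neg x_i/1-b_i)$ defines $[0,b]$.

For the last kind of set, first let all $m_i=1$. Write $t=k+f$ with $k$ an integer and $0\le f<1$. Give degree $1$ to "at most $k+1$ of the $x_i$ hold" and degree $1-f$ to "at most $k$ of the $x_i$ hold". Every model has $\sum_ip(x_i)\le t$. For the converse we use systematic sampling. Given $|v|\le t$, place disjoint half-open intervals of lengths $v_i$ in $[0,t)$. Choose $U$ uniformly in $[0,1)$, and make $x_i$ true iff the $i$th interval meets $U+\mathbb Z$. Then $p(x_i)=v_i$. At most $k+1$ variables are true, and at most $k$ when $U\ge f$.

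For general weights take $\pi:J\to I$ with $m_i$ points over $i$. Express $\{w\in[0,1]^J\mid |w|\le t\}$ in variables $x_j$, and add $(x_j\leftrightarrow x_{j'}/1)$ whenever $\pi(j)=\pi(j')$. Choosing one variable from each fibre defines the required set. □

## 3 PRIORITISED REVISION

**Question.** Suppose an agent's information consists of the base $u$ and nothing else. Which part of $u$ should be retained on receiving the input $e$?

Our construction rebuilds $u$ from nothing:

1. Set the degrees of all the formulas of $u$ to $0$.
2. Raise them together towards their old values, following a fixed schedule.
3. Freeze a degree when it reaches its old value or cannot rise further without contradicting $e$. Continue with the others.
4. When all degrees are frozen, join $e$ to the result.

We begin by saying what a schedule is.

**Definition 2** *A* discounting *is a non-decreasing function $g:[0,1]\to[0,1]$ with $g(s)\le s$ for all $s$. A* scale *is a maximal chain of discountings under the pointwise order.*

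Every scale contains the zero function and the identity. We apply functions to bases and vectors pointwise, writing $gu$ and $g(c)$, and we put $\mathcal G(c)=\{g(c)\mid g\in\mathcal G\}$.

Call a chain $\mathcal G$ of functions from $[0,1]$ to $[0,1]$, all below the identity, *gapless* if for every vector $c\in(0,1]^I$ and every $t\in[0,|c|]$ the set $\mathcal G(c)$ has a point with sum $t$. This point $d(t)$ is unique, since comparable vectors with equal sums are equal. The map $t\mapsto d(t)$ is then a non-decreasing, continuous path from $0$ to $c$.

**Proposition 3** *Every scale is gapless.*

*Proof.* Suppose no $g\in\mathcal G$ has $|g(c)|=t$. Let $g^-$ be the supremum of the members with $|g(c)|<t$, and $g^+$ the infimum of the others. Since $\mathcal G$ is a chain, $g^-\le g^+$ and $|g^-(c)|\le t\le|g^+(c)|$. Some convex combination $g$ of $g^-$ and $g^+$ therefore has $|g(c)|=t$. It is a discounting comparable with every member of $\mathcal G$, contradicting maximality. □

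**Definition 3** *Let $\mathcal G$ be gapless and let $K\subseteq[0,c]$ be closed downwards. A point $w\in K$ is* $\mathcal G$-optimal *iff, for every $d\in\mathcal G(c)$, the point $w\sqcap d$ is maximal in $K\cap[0,d]$.*

For $K=K(u,e)$ the condition reads
$$w\sqcap gu\in gu\perp e\quad\text{for all }g\in\mathcal G.$$
This is a graded form of the preferred subtheories and prioritised revision of Brewka [5] and Nebel [19]. In particular an optimal point is a remainder. In classical logic there may be many preferred subtheories. Here convexity leaves only one.

**Proposition 4** *If $\mathcal G$ is gapless, then $K=K(u,e)$ has exactly one $\mathcal G$-optimal point.*

*Proof.* Put $K_t=K\cap[0,d(t)]$. Say that $i$ is *free* at $h\in K$ if $h+\varepsilon\mathbf 1_i\in K$ for some $\varepsilon>0$. If $i$ is not free at $h$ and $h\le h'\in K$, then $h'_i=h_i$ and $i$ is not free at $h'$.

Call $(t,h)$, with $h\in K_t$, a *stage* if

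- (a) $h\sqcap d(s)$ is maximal in $K_s$ for all $s\le t$, and
- (b) every optimal point $w$ has $w\sqcap d(t)=h$.

The pair $(0,0)$ is a stage. Given a stage, let $A$ be the set of coordinates free at $h$. If $A$ is empty, then $h$ is maximal in $K$. It is then optimal by (a), and it is the only optimal point by (b).

Otherwise, (a) gives $h_i=d_i(t)$ for $i\in A$. For $s\ge t$ let $h(s)$ agree with $d(s)$ on $A$ and with $h$ elsewhere. Let $t'$ be the largest $s\le|c|$ with $h(s)\in K$, and put $h'=h(t')$.

We check that $(t',h')$ is a stage. For $s\le t$ we have $h'\sqcap d(s)=h\sqcap d(s)$. For $t\le s\le t'$ we have $h'\sqcap d(s)=h(s)$, and this is maximal in $K_s$ because each coordinate is either at its bound or not free. This gives (a). An optimal $w$ lies above $h$, and so agrees with $h$ outside $A$. Hence $w\sqcap d(t')\le h'$, and maximality of the left side gives (b).

Finally, some member of $A$ is not free at $h'$. For otherwise $t'<|c|$, and by convexity all the coordinates in $A$ could be raised at once, contrary to the choice of $t'$. So the process stops after at most $|I|$ rounds. □

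**Definition 4** *For a scale $\mathcal G$, the operator of* prioritised revision *is given by $u\star_{\mathcal G}e=w\sqcup e$, where $w$ is the $\mathcal G$-optimal point of $K(u,e)$.*

For inputs $(\phi/a)$ this is a partial meet operator in the sense of [4], whose selection function picks a single remainder.

### 3.1 EXAMPLES

#### 3.1.1 Some Scales

Each continuous t-norm $\otimes$ yields a scale, consisting of the functions $g_t(s)=t\otimes s$ for $t\in[0,1]$. To see maximality, let $g$ be comparable with every $g_t$. The non-empty closed sets $\{t\mid g_t\le g\}$ and $\{t\mid g_t\ge g\}$ cover $[0,1]$, so they meet.

The product t-norm gives $g_t(s)=ts$. We call its operator *proportional revision* and denote it by $\star_{\mathrm{pr}}$.

A different kind of scale gives absolute priority to beliefs of higher degree, as is usual in possibility theory [8]. It consists of the functions which are $0$ below some point $s$, are the identity above $s$, and take any value in $[0,s]$ at $s$.

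#### 3.1.2 A Conflict with Modus Ponens

Take the probabilistic example of [4], in which $u_0=\{(x/0.75),(x\to y/0.75),(z/0.25)\}$ is revised by $(\neg y/0.75)$. The only constraint is $v(x)+v(x\to y)\le1.25$. Under proportional revision the first two degrees freeze at $5/6$ of their old values, while $z$ recovers fully. The result is
$$\{(x/0.625),(x\to y/0.625),(z/0.25),(\neg y/0.75)\}.$$
Every scale gives this answer. If instead the first two degrees are $0.9$ and $0.6$, the scales disagree:

| Scale | $x$ | $x\to y$ |
|---|---|---|
| product | 0.75 | 0.5 |
| minimum | 0.65 | 0.6 |
| Łukasiewicz t-norm | 0.775 | 0.475 |
| absolute priority | 0.9 | 0.35 |

#### 3.1.3 Jeffrey's Rule

Let $u$ list the probabilities $p(\omega)$ of the cells $\omega$ of a finite partition. Let $\phi$ be a disjunction of cells with $0<p(\phi)<a$. The input $(\phi/a)$ only requires the degrees of the cells outside $\phi$ to sum to at most $1-a$. Proportional revision multiplies these degrees by $(1-a)/(1-p(\phi))$ and keeps the rest. The retained part is therefore $u\sqcap q$, where $q$ comes from $p$ by Jeffrey's rule [14].

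## 4 CHARACTERISING THE OPERATORS

An *operator* assigns a base $u\star e$ to every base $u$ and every input $e$. We write $r(u,e)=u\sqcap(u\star e)$ for the retained part of $u$. The postulates of [4], with $e$ in place of a single graded formula, are these.

**(F1)** $e\sqsubseteq u\star e$ (Success)

**(F2)** $u\star e$ is consistent (Consistency)

**(F3)** $u\star e\sqsubseteq u\sqcup e$ (Inclusion)

**(F4)** If $(u\star e)(\theta)<b\le u(\theta)$, then there is a consistent $u'$ with $u\star e\sqsubseteq u'\sqsubseteq u\sqcup e$ such that $u'\sqcup(\theta/b)$ is inconsistent (Relevance)

**(F5)** If $K(u,e)=K(u,e')$, then $r(u,e)=r(u,e')$ (Uniformity)

We consider four more.

**(G1)** If $e\sqcup e'$ is consistent, then $D(u\star(e\sqcup e'))\sqsubseteq D((u\star e)\sqcup e')$ (Superexpansion)

**(G2)** If $D(e)(\theta\leftrightarrow\theta')=1$, then $(u\sqcup(\theta/c))\star e\equiv(u\sqcup(\theta'/c))\star e$ (Replacement)

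**(G3)** If $x$ occurs in none of $u,e,\theta$, and $u(\theta)=0$, $b,c>0$, $b+c\le1$, then
$$D\big((u\sqcup(\theta/b+c))\star e\big)\quad\text{and}\quad D\big((u\sqcup(\theta\wedge x/b)\sqcup(\theta\wedge\neg x/c))\star e\big)$$
agree on all formulas without $x$ (Refinement)

**(G4)** If $u\sqcup e$ and $u'\sqcup e'$ share no variable, then $(u\sqcup u')\star(e\sqcup e')\equiv(u\star e)\sqcup(u'\star e')$ (Locality)

**(G1)** is the seventh AGM postulate, with $\sqcup$ as conjunction of inputs. **(G2)** says that once two formulas are known for certain to be equivalent, it does not matter which of them was used to record a belief. It covers the case in which one of them is already in $u$, so a belief gains no resistance by being written down twice. **(G3)** says that dividing a belief into two cases, by a distinction which nothing else mentions, does not affect conclusions in the old language. By (2), the two bases had the same such conclusions before the revision. **(G4)** says that unrelated topics are revised separately, in the spirit of Parikh [21].

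Our main results are the following.

**Theorem 1** *An operator satisfies (F1)–(F5), (G1), (G2) and (G3) iff it is proportional revision.*

**Theorem 2** *An operator satisfies (F1)–(F5), (G1), (G2) and (G4) iff it is $\star_{\mathcal G}$ for some scale $\mathcal G$. The scale is determined by the operator.*

We first verify the postulates. For the converses, we turn an operator into a rule for choosing points from polytopes, and show that such a rule is fixed by its behaviour on single linear constraints.

### 4.1 THE POSTULATES HOLD

Let $u\star e=w\sqcup e$ be prioritised revision for a scale $\mathcal G$. Postulates (F1)–(F3) are clear. As $w$ is a remainder, (F4) holds with $u'=u\star e$, and $r(u,e)=w$. This gives (F5).

For (G1) there is nothing to prove unless $(u\star e)\sqcup e'$ is consistent. In that case $w\in K(u,e\sqcup e')\subseteq K(u,e)$, and $w$ is still optimal in the smaller set. Hence
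$$u\star(e\sqcup e')=(u\star e)\sqcup e'. \tag{4}$$

For (G2), let $p$ be a model of $e$. By (1), $p$ is a model of $u\star e$ iff $u\sqcap p$ is optimal, that is, iff $gu\sqcap p\in gu\perp e$ for all $g\in\mathcal G$. This holds iff, for all $g\in\mathcal G$ and all models $q$ of $e$,
$$gu\sqcap p\sqsubseteq q\quad\text{implies}\quad gu\sqcap q\sqsubseteq p.$$
Apply this criterion to $u\sqcup(\theta/c)$. Since $g$ is non-decreasing, $g(u\sqcup(\theta/c))=gu\sqcup(\theta/g(c))$. Each side of the implication thus becomes the conjunction of the condition for $u$ and a condition on the three numbers $g(c),p(\theta),q(\theta)$. These numbers are unchanged when $\theta$ is replaced by $\theta'$.

For (G4), taking products of models shows $K(u\sqcup u',e\sqcup e')=K(u,e)\times K(u',e')$. The pair of the two optimal points is optimal in the product.

For (G3), take $\star=\star_{\mathrm{pr}}$. Let $c$ and $c'$ be the degree vectors before and after the division into cases, with corresponding sets $K$ and $K'$. Let $\sigma$ be the map which adds the two new coordinates and leaves the others alone. By (2),
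$$K'=\{v\in[0,c']\mid\sigma v\in K\}. \tag{5}$$
Let $w$ be optimal in $K$. Obtain $w'$ by dividing its $\theta$-coordinate in proportion to the two new degrees. Then $\sigma(w'\sqcap tc')=w\sqcap tc$ for all $t\in[0,1]$. Now $\sigma$ is strictly increasing and maps $K'\cap[0,tc']$ into $K\cap[0,tc]$. So $w'$ is optimal in $K'$, and another application of (2) gives (G3).

### 4.2 FROM OPERATORS TO CHOICE RULES

Until the end of Sect. 4.4, let $\star$ satisfy (F1)–(F5), (G1) and (G2). By (F1)–(F3) we have $r(u,e)\in K(u,e)$ and $u\star e=r(u,e)\sqcup e$.

**Lemma 1** *If there is a greatest element $v$ among the members of $K(u,e)$ lying above $r(u,e)$, then $r(u,e)=v$.*

*Proof.* Suppose $r(u,e)(\theta)<v(\theta)=b$. Then $(u\star e)(\theta)<b\le u(\theta)$. Take $u'$ as in (F4). We have $u'=(u\sqcap u')\sqcup e$, and $u\sqcap u'$ is a member of $K(u,e)$ above $r(u,e)$. So $u'\sqcup(\theta/b)\sqsubseteq v\sqcup e$, which is consistent. This contradicts the choice of $u'$. □

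A *problem* is a pair $(c,K)$ with $c\in(0,1]^I$ and $K\subseteq[0,c]$ definable. Given distinct variables $\vec x$, choose $e$ expressing $K$ in $\vec x$. Then $K((\vec x/c),e)=K$. Define the vector
$$F_{\vec x}(c,K)=r((\vec x/c),e).$$
By (F5), any input $e$ with $K((\vec x/c),e)=K$ gives the same vector.

**Lemma 2** *Fix $c$ and $\vec x$, and write $F(K)$ for $F_{\vec x}(c,K)$. For all definable $K,K'\subseteq[0,c]$:*

*(i) $F(K)$ is maximal in $K$;*

*(ii) if $F(K)\in K'\subseteq K$, then $F(K')=F(K)$;*

*(iii) if $F(K)\in K'$ and $F(K')\in K$, then $F(K)=F(K')$.*

*Proof.* Put $u=(\vec x/c)$ and $w=F(K)$, and suppose $w\in K'\subseteq K$. Express $K,K'$ by inputs $e,e'$ sharing only the variables $\vec x$. Then $e\sqcup e'$ expresses $K'$, and so has a model $p$ with $p(x_i)=w_i$ for all $i$. This is a model of $(u\star e)\sqcup e'$, and hence of $u\star(e\sqcup e')$ by (G1). Therefore $F(K')\le w$.

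If $w\le v\in K$, apply this to $K'=[0,v]$. Lemma 1 gives $v=F(K')\le w$, proving (i). For general $K'$, the inequality $F(K')\le w\in K'$ and (i) give (ii). For (iii), apply (ii) twice to $K\cap K'$. □

The next lemma shows that the formulas of a base matter only through the problem which they define.

**Lemma 3** *Let $u=(\vec\theta/c)$ with $c\in(0,1]^I$, repetitions being allowed, and let $e$ be an input. Put $K=Q(\vec\theta,e)\cap[0,c]$ and $w=F_{\vec x}(c,K)$, where no $x_i$ occurs in $\vec\theta$ or $e$. Then*
$$r(u,e)=(\vec\theta/w)\qquad\text{and}\qquad w_i=\min\{c_i,\ r(u,e)(\theta_i)\}.$$

*Proof.* Let $e'=e\sqcup\bigsqcup_i(x_i\leftrightarrow\theta_i/1)$. Any model of $e$ becomes a model of $e'$ when each $x_i$ is reinterpreted as $\theta_i$, and this changes no formula without the $x_i$. Hence $K(u,e')=K(u,e)$ and $K((\vec x/c),e')=K$.

Using (G2) once for each $i$ gives $u\star e'\equiv(\vec x/c)\star e'$. By (F5) this says $r(u,e)\sqcup e'\equiv(\vec x/w)\sqcup e'$. Eliminating the $x_i$ gives
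$$r(u,e)\sqcup e\equiv(\vec\theta/w)\sqcup e.$$
Let $p$ be any model of these two bases. Since $w$ is maximal in $K$, we have $\min\{c_i,p(\theta_i)\}=w_i$ for all $i$. So $u\sqcap p=(\vec\theta/w)$.

If $r(u,e)\sqsubseteq v\in K(u,e)$, we may take $p$ to be a model of $v\sqcup e$, and obtain $v\sqsubseteq(\vec\theta/w)$. Lemma 1 now gives $r(u,e)=(\vec\theta/w)=u\sqcap p$. The second equation follows because $c_i\le u(\theta_i)$. □

Take for $\vec\theta$ a tuple $\vec y$ of distinct variables disjoint from $\vec x$. The lemma gives $F_{\vec y}=F_{\vec x}$. Any two tuples are both disjoint from some third one, so we may drop the subscript. For every base $u$, with degree vector $c$, we then have
$$r(u,e)=F(c,K(u,e)). \tag{6}$$
Taking instead $\vec\theta=\vec y\circ\pi$, for a surjection $\pi:J\to I$, we obtain
$$F(c\circ\pi,K^\pi)=F(c,K)\circ\pi. \tag{7}$$
In particular $F$ is *symmetric*: a permutation of the coordinates which preserves $c$ and $K$ also preserves $F(c,K)$.

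### 4.3 REDUCTION TO BUDGETS

Fix $c\in(0,1]^I$, a point $h\in[0,c]$, a non-empty set $H\subseteq I$ and positive integers $m_i$ for $i\in H$. The *budget on $H$ through $h$* with these weights is
$$B=\Big\{v\in[0,c]\ \Big|\ \sum_{i\in H}m_iv_i\le\sum_{i\in H}m_ih_i,\quad v_i\le h_i\text{ for }i\notin H\Big\}.$$
It is definable by Proposition 2. It is a *unit* budget if all the weights are $1$. By maximality, $F(c,B)$ satisfies all the displayed inequalities with equality.

**Lemma 4** *Let $\pi:J\to I$ have $m_i$ points over each $i\in H$ and one point over every other $i$. For the degrees $c\circ\pi$, let $B'$ be the unit budget on $\pi^{-1}(H)$ through $h\circ\pi$. Then $F(c\circ\pi,B')=F(c,B)\circ\pi$.*

*Proof.* By symmetry, $F(c\circ\pi,B')$ is constant on the fibres of $\pi$. It therefore lies in $B^\pi$, which is a subset of $B'$. Apply Lemma 2(ii) and (7). □

**Lemma 5** *Let $\mathcal G$ be gapless. Suppose that, for all $c$ and $H$, we have $F(c,B)=h$ whenever $B$ is the unit budget on $H$ through a point $h$ with $h|_H\in\mathcal G(c|_H)$. Then $F(c,K)$ is $\mathcal G$-optimal for every problem $(c,K)$.*

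*Proof.* By Lemma 4 the hypothesis extends to budgets with arbitrary weights.

Let $w=F(c,K)$, and suppose $w\sqcap d$ is not maximal in $K\cap[0,d]$ for some $d\in\mathcal G(c)$. Then there are $i$ and $\varepsilon>0$ such that $w_i+\varepsilon\le d_i$ and
$$h=(w\sqcap d)+\varepsilon\mathbf 1_i\in K.$$
Move $d$ down the continuous path $\mathcal G(c)$ until $d_i=w_i+\varepsilon$. This can only lower $h$, which therefore stays in $K$.

Put $H=\{i\}\cup\{j\mid w_j>d_j\}$. Then $h$ agrees with $d$ on $H$ and with $w$ elsewhere. Let $B$ be the budget on $H$ through $h$ in which $i$ has a weight $m_i\ge|I|/\varepsilon$ and the other weights are $1$. The extended hypothesis gives $F(c,B)=h\in K$. On the other hand $w\in B$, because
$$\sum_{j\in H}m_j(w_j-h_j)\le-m_i\varepsilon+|I|\le0.$$
Lemma 2(iii) yields $w=h$. But $h_i=w_i+\varepsilon$. □

### 4.4 COMPLETING THE PROOFS

*Proof of Theorem 1.* Assume (G3) as well. Take a problem $(c,K)$, split one degree $c_i$ into two positive parts to obtain $c'$, and define $K'$ by (5). We claim that
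$$\sigma F(c',K')=F(c,K). \tag{8}$$
Express $K$ in $\vec x$ by $e$. In $(\vec x/c)$, divide $x_i$ into $x_i\wedge y$ and $x_i\wedge\neg y$, with $y$ fresh. By (2) and (6), the retained part of the new base is $F(c',K')$. By (2) and (3), the consequences of its revision give the variables $\vec x$ the degrees $\sigma F(c',K')$. For the old base these degrees are $F(c,K)$. So (G3) gives (8).

We now check the hypothesis of Lemma 5 for the product scale. Let $B$ be the unit budget on $H$ through $h$, where $h|_H=t\,c|_H$, and let $w=F(c,B)$. Fix $\delta>0$. By repeated splitting, cut each $c_i$ with $i\in H$ into pieces of size $\delta$ and at most one smaller piece. The resulting problem is again a unit budget. By symmetry, all the pieces of size $\delta$ receive the same degree $\rho\delta$, for some $\rho\in[0,1]$. Adding the pieces up by (8) gives
$$|w_i-\rho c_i|\le\delta\qquad(i\in H).$$
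As $\delta$ is arbitrary, $w|_H$ lies on the segment from $0$ to $c|_H$. It has the same sum as $h|_H$, and $w$ agrees with $h$ outside $H$. Hence $w=h$. Lemma 5, Proposition 4 and (6) now give $\star=\star_{\mathrm{pr}}$. □

*Proof of Theorem 2.* Assume (G4) in place of (G3). Express two problems in disjoint sets of variables. Then (G4) and (1) give
$$F((c,c'),K\times K')=(F(c,K),F(c',K')). \tag{9}$$
For $c\in(0,1]^I$, let $\Gamma(c)$ be the set of values $F(c,B)$, where $B$ ranges over the unit budgets on all of $I$. It has exactly one point of each sum in $[0,|c|]$. We build a scale from these sets in five steps.

*Step 1: if $h\in\Gamma(c)$ and $\emptyset\ne H\subseteq I$, then $h|_H\in\Gamma(c|_H)$.* The unit budget on $H$ through $h$ is contained in the unit budget on $I$ through $h$. So $F$ chooses $h$ from it, by Lemma 2(ii). This budget is the product of a unit budget for $c|_H$ with a box, and (9) applies.

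*Step 2: $\Gamma(c)$ is a chain.* Let $h\in\Gamma(c)$. Giving every coordinate the same weight $N$ does not change a unit budget. So Lemma 4 shows that $h\circ\pi\in\Gamma(c\circ\pi)$ whenever all fibres of $\pi$ have size $N$. Every surjection onto $I$ is a restriction of such a map. By Step 1 the same therefore holds for every surjection. Using Lemma 4 again, $F$ chooses $h$ from *every* budget on $I$ through $h$, whatever its weights.

Suppose $h,h'\in\Gamma(c)$ were incomparable. Putting a large weight on a coordinate where $h$ exceeds $h'$ gives a budget through $h$ which contains $h'$. In the same way, some budget through $h'$ contains $h$. This contradicts Lemma 2(iii). Thus $\Gamma(c)$ is a chain, and hence a continuous path from $0$ to $c$.

*Step 3: the paths come from one chain of functions.* Let $\mathcal G$ be the set of all $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(c)\in\Gamma(c)$ for every $c$. Its members lie below the identity. It is a chain, by Step 2 applied to pairs of degrees.

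We claim that $\mathcal G(c)=\Gamma(c)$. Fix $h\in\Gamma(c)$, and let $c'$ be any vector extending $c$. By continuity, some $h'\in\Gamma(c')$ has sum $|h|$ on the coordinates of $c$. By Step 1, $h'$ extends $h$. By symmetry, $h'$ has equal entries wherever $c'$ does, so $h'=g(c')$ for some function $g$.

Now consider the conditions $g(0)=0$, $g(c)=h$, and $g(c'')\in\Gamma(c'')$ for all vectors $c''$. Each defines a closed subset of the compact space $[0,1]^{[0,1]}$. Any finitely many can be met, by concatenating the vectors involved and using Step 1. So all can be met, which proves the claim. In particular $\mathcal G$ is gapless.

By (9) the hypothesis of Lemma 5 holds. Hence $F(c,K)$ is always $\mathcal G$-optimal.

*Step 4: each $g\in\mathcal G$ is non-decreasing.* Suppose $a<b$ and $g(b)<s<g(a)$, so that $0<s<a$. Let $u=\{(x/b),(y/b)\}$ and let $e$ express $p(x)+p(y)\le2s$. By symmetry and maximality, $r(u,e)$ gives both variables the degree $s$. We can also write $u=(x/a)\sqcup(x/b)\sqcup(y/b)$. Lemma 3 then gives $F(c,K)=(s,s,s)$ for
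$$c=(a,b,b),\qquad K=\{v\in[0,c]\mid\max\{v_1,v_2\}+v_3\le2s\}.$$
The meet of this point with $g(c)$ is $(s,g(b),g(b))$. Its first coordinate can be raised within $K\cap[0,g(c)]$, contradicting optimality.

*Step 5: $\mathcal G$ is a scale, and is the only one possible.* Let $g$ be a discounting comparable with every member of $\mathcal G$. For each $c$, the vector $g(c)$ is comparable with the point of $\Gamma(c)$ having the same sum, and so equals it. Hence $g\in\mathcal G$. Thus $\mathcal G$ is a scale, and $\star=\star_{\mathcal G}$ by (6) and Proposition 4.

Suppose that also $\star=\star_{\mathcal G'}$. Each $d\in\mathcal G'(c)$ is $\mathcal G'$-optimal in the unit budget on $I$ through $d$, so $d\in\Gamma(c)$. Thus $\mathcal G'\subseteq\mathcal G$, and maximality gives equality. □

### 4.5 FURTHER PROPERTIES

The next proposition answers, for the operators of Theorems 1 and 2, the questions in [4] about related inputs and about robustness.

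**Proposition 5** *Let $\star=\star_{\mathcal G}$ for a scale $\mathcal G$.*

*(i) If $(u\star e)\sqcup e'$ is consistent, then it equals $u\star(e\sqcup e')$. In particular, if $u\star(\phi/b)$ is consistent with $(\theta\wedge\phi/b)$, then these two inputs retain the same part of $u$.*

*(ii) Fix $\vec\theta$ and $\vec\phi$. Then $(\vec\theta/c)\star(\vec\phi/a)$ depends continuously on $a$, on the set of $a$ for which the input is consistent. If all members of $\mathcal G$ are continuous, as they are for $\star_{\mathrm{pr}}$, it depends continuously on the pair $(c,a)$.*

*Proof.* Part (i) is (4) together with (F5).

For (ii) we may assume that $\vec\theta$ has no repetitions. Let $(c^k,a^k)\to(c,a)$, with $c^k=c$ for the first assertion, and let $w^k$ be the corresponding optimal points. By compactness and Proposition 4, it suffices to show that the limit $w$ of any convergent subsequence is optimal for $(c,a)$. It belongs to the right set $K$ by Proposition 1.

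Fix $g\in\mathcal G$, and note that $g(c^k)\to g(c)$. Suppose $w_i<g(c_i)$. Then $w_i^k<g(c^k_i)$ for large $k$ in the subsequence. By optimality of $w^k$, some inequality of Proposition 1 with $\alpha_i>0$ is tight at $(w^k\sqcap g(c^k),a^k)$. One such inequality serves for infinitely many $k$, so it is tight at $(w\sqcap g(c),a)$. Hence coordinate $i$ of $w\sqcap g(c)$ cannot be raised. □

Neither rewriting postulate can be dropped from Theorem 1. For (G3) this is shown by the table in Sect. 3.1.2.

For (G2), consider the operator which retains the unique maximiser of $\sum_\theta\sqrt{u(\theta)v(\theta)}$ over $v\in K(u,e)$. It satisfies (F1)–(F5), (G1) and (G4) by the arguments of Sect. 4.1. It satisfies (G3) because
$$\sqrt{bv_1}+\sqrt{cv_2}\le\sqrt{(b+c)(v_1+v_2)},$$
with equality for the proportional division. Now revise $\{(x/1),(y/1),(z/1)\}$ by $\{(y\leftrightarrow z/1),(\neg x\vee\neg y/1)\}$. This operator retains the degrees $(\frac15,\frac45,\frac45)$, while proportional revision retains $(\frac12,\frac12,\frac12)$. It counts $y$ and $z$ as two beliefs although the input has identified them, which is what (G2) forbids.

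## 5 THE OTHER LOGICS

Postulates (F1)–(F5), (G1) and (G2) can also be read in the other logics considered in [4].

- In *classical logic* the degrees are $0$ and $1$, and $D$ is classical consequence.
- In *Łukasiewicz logic* the models are the $[0,1]$-valuations which interpret $\neg,\wedge,\vee,\to$ by $1-s$, $\min$, $\max$ and $\min\{1,1-s+t\}$.
- In *necessity logic* a base is consistent iff its support is classically consistent. For consistent $u$, the degree $D(u)(\phi)$ is the largest $s$ such that the formulas of degree at least $s$ classically entail $\phi$.

**Theorem 3** *In each of these three logics, no operator satisfies (F1)–(F5), (G1) and (G2).*

*Proof.* Suppose $\star$ does. The proof of Lemma 1 remains valid. For distinct variables $x,y$ put $u_{xy}=\{(x/1),(y/1)\}$ and $e_{xy}=(\neg x\vee\neg y/1)$. In all three logics, $v\sqsubseteq u_{xy}$ is consistent with $e_{xy}$ iff $v(x)=0$ or $v(y)=0$.

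Let $w=r(u_{xy},e_{xy})$, and suppose $w(y)=0$. The greatest element of $K(u_{xy},e_{xy}\sqcup(\neg y/1))$ is $(x/1)$. So Lemma 1 and (G1) give
$$1=D(w\sqcup e_{xy}\sqcup(\neg y/1))(x)=w(x).$$
The case $w(x)=0$ is similar. Thus one variable is kept fully and the other is dropped, and we say that the former *beats* the latter. By (F5) it does not matter whether we use $e_{xy}$ or $e_{yx}$.

Let $z$ be a third variable and put $e=e_{xy}\sqcup(x\leftrightarrow z/1)$. By (F5),
$$r(u_{xy},e)=r(u_{xy},e_{xy})\qquad\text{and}\qquad r(u_{zy},e)=r(u_{zy},e_{zy}).$$
By (G2), $u_{xy}\star e\equiv u_{zy}\star e$. Each of these bases entails $y$ to degree $1$ if $y$ is kept, and to degree $0$ otherwise. So $y$ beats $x$ iff $y$ beats $z$.

Every variable therefore beats all the others or none of them. Among three variables, two are of the same kind. But exactly one of these two beats the other. □

In probability logic the same conflict has the symmetric remainder $\{(x/\frac12),(y/\frac12)\}$, and every prioritised operator selects it.

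## 6 CONCLUSION

We have shown that, for finite probabilistic bases and finite inputs, the postulates of partial meet revision together with superexpansion, replacement and refinement determine a single operator. With locality in place of refinement, the only freedom left is the choice of one scale on the degrees, the same for all bases and all formulas. Refinement selects the product scale. The postulates common to both results separate probability logic from classical, Łukasiewicz and necessity logic.

The results describe an agent whose base is all the information available. If some sources are known to be more reliable than others, or if repeated testimony should count, then (G2) is not appropriate. It would be useful to classify the operators which satisfy (G2) only when $u(\theta)=u(\theta')=0$. The square-root operator of Sect. 4.5 is one of them. Our proofs of Theorems 1 and 2 also make essential use of inputs containing several graded formulas, and we do not know what happens if the postulates are imposed only for inputs $(\phi/a)$. Infinite bases, and with them the revision of deductively closed theories, are not covered here.

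## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson, On the logic of theory change: Partial meet contraction and revision functions, *Journal of Symbolic Logic* **50** (1985) 510–530.

[2] H. Aziz, A. Bogomolnaia and H. Moulin, Fair mixing: the case of dichotomous preferences, arXiv:1712.02542 (2017).

[3] D. Bertsekas and R. Gallager, *Data Networks*, 2nd edition, Prentice Hall (1992).

[4] R. Booth and E. Richter, On revising fuzzy belief bases, in: *Proceedings of UAI'03* (2003); arXiv:1212.2444.

[5] G. Brewka, Preferred subtheories: An extended logical framework for default reasoning, in: *Proceedings of IJCAI'89* (1989) 1043–1048.

[6] Y. Chun and W. Thomson, Bargaining problems with claims, *Mathematical Social Sciences* **24** (1992) 19–33.

[7] G. De Bona, M. Finger, M. M. Ribeiro, Y. D. Santos and R. Wassermann, Consolidating probabilistic knowledge bases via belief contraction, in: *Proceedings of KR'16* (2016).

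[8] D. Dubois and H. Prade, A synthetic view of belief revision with uncertain inputs in the framework of possibility theory, *International Journal of Approximate Reasoning* **17** (1997) 295–324.

[9] T. Flaminio, L. Godo and S. Ugolini, An approach to inconsistency-tolerant reasoning about probability based on Łukasiewicz logic, in: *Proceedings of SUM'22* (2022).

[10] G. Gerla, *Fuzzy Logic: Mathematical Tools for Approximate Reasoning*, Kluwer (2001).

[11] S. O. Hansson, Reversing the Levi identity, *Journal of Philosophical Logic* **22** (1993) 637–669.

[12] S. O. Hansson, Ten philosophical problems in belief revision, *Journal of Logic and Computation* **13** (2003) 37–49.

[13] H. Imai, Individual monotonicity and lexicographic maxmin solution, *Econometrica* **51** (1983) 389–401.

[14] R. Jeffrey, *The Logic of Decision*, McGraw-Hill (1965).

[15] E. Kalai, Nonsymmetric Nash solutions and replications of 2-person bargaining, *International Journal of Game Theory* **6** (1977) 129–133.

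[16] P. Marquis and N. Schwind, Lost in translation: Language independence in propositional logic – application to belief change, *Artificial Intelligence* **206** (2014) 1–24.

[17] M. Maschler, J. Potters and S. Tijs, The general nucleolus and the reduced game property, *International Journal of Game Theory* **21** (1992) 85–106.

[18] J. Nash, The bargaining problem, *Econometrica* **18** (1950) 155–162.

[19] B. Nebel, Syntax-based approaches to belief revision, in: *Belief Revision*, Cambridge University Press (1992) 52–88.

[20] B. O'Neill, A problem of rights arbitration from the Talmud, *Mathematical Social Sciences* **2** (1982) 345–371.

[21] R. Parikh, Beliefs, belief revision, and splitting languages, in: *Logic, Language and Computation*, Vol. 2, CSLI (1999) 266–278.

[22] J. B. Paris and A. Vencovská, A note on the inevitability of maximum entropy, *International Journal of Approximate Reasoning* **4** (1990) 183–223.

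[23] G. Rens, T. Meyer and G. Casini, Revising incompletely specified convex probabilistic belief bases, arXiv:1604.02133 (2016).

[24] J. Shore and R. Johnson, Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy, *IEEE Transactions on Information Theory* **26** (1980) 26–37.

[25] W. Thomson and T. Lensberg, *Axiomatic Theory of Bargaining with a Variable Number of Agents*, Cambridge University Press (1989).

[26] R. Trésor, T. van de Laar and B. de Vries, Reformulation invariance and the axiomatic foundations of inference, arXiv:2606.21551 (2026).

[27] H. P. Young, On dividing an amount according to individual claims or liabilities, *Mathematics of Operations Research* **12** (1987) 398–414.

[28] A. Yue and W. Liu, Revising imprecise probabilistic beliefs in the framework of probabilistic logic programming, in: *Proceedings of AAAI'08* (2008).
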